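# Estimating possible joint causal effects with latent variables via sequential adjustment with polynomial delay

Claude

*Autonomous unpublished manuscript*

**Keywords:** Causal effects; Joint interventions; Latent confounders; Partial ancestral graph; Polynomial delay

## Abstract

When latent confounders may exist, conditional independences reveal only a partial ancestral graph (PAG), and the causal graphs it represents can disagree on a causal effect. Wang, Tao, Qin and Zhou showed how to determine all possible effects of one treatment on one outcome that are identifiable by adjustment, using a search that is exponential in the number $d$ of variables. In this paper, we extend their theorem to any number $k$ of treatments and any set of outcomes. We list every possible joint effect identified under sequential ignorability, *without repetition* and with *delay* $O(kd^4)$. The order of the treatments need not be known, and the listed formulas hold nonparametrically. We also prove that two other extensions are intractable. Deciding whether any possible effect is identifiable by ordinary adjustment is NP-hard for two treatments, and deciding whether any is identifiable at all is NP-hard for one.

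## 1. Introduction

Predicting the result of an intervention requires causal knowledge that observational data supply only in part. With latent variables, the data typically yield a *partial ancestral graph* (PAG). It stands for many *maximal ancestral graphs* (MAGs), each of which stands for infinitely many *directed acyclic graphs* (DAGs). When these DAGs disagree on an effect, one can still report the effects that are possible. This task is called *set determination*.

Without latent variables, Maathuis et al. [2] solved the task for one treatment, and Nandy et al. [3] for joint interventions. Guo and Perković [4] removed the repetitions from these lists and asked whether their approach extends to latent variables. With latent variables, Malinsky and Spirtes [5] enumerated MAGs. MAGs can now be listed with polynomial delay [6], but super-exponentially many of them may share one effect. Wang et al. [1, Theorem 4] avoided this enumeration. For one treatment and one outcome, their method PAGcauses returns all effects identifiable by adjustment in time $O(5^d d^6)$. Their refinement PAGrules saves an exponential factor, but still searches through local structures and candidate sets.

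Several treatments bring new difficulties. A variable can be affected by one treatment and confound another, so ordinary adjustment must give way to the sequential adjustment of Robins [8]. The choices made around different treatments must also be realized in a single graph, and reasoning about edge marks at two vertices of a PAG is NP-hard in general [7].

In this paper, we search over *orders* of the variables and branch only on comparisons that change the effect. We make three contributions.

1. We extend Theorem 4 of [1] to arbitrary sets of treatments and outcomes. Our method lists the effects of all sequentially ignorable DAGs consistent with a PAG, each once, with delay $O(kd^4)$ (Theorem 4). These DAGs include those covered by [1] and all DAGs without latent variables.
2. When the order of the treatments is known, we incorporate arbitrary temporal background knowledge, still with polynomial delay (Corollary 1).
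3. We show that, unless P = NP, no output-polynomial method exists if sequential ignorability is replaced by ordinary adjustment or by general identifiability (Theorem 5).

## 2. Preliminary

### 2.1. Graph notation

Let $\mathbf V$ be the set of $d$ observed variables. The *treatments* $\mathbf X$ and the *outcomes* $\mathbf Y$ are disjoint nonempty subsets of $\mathbf V$, and $k=|\mathbf X|$. Each end of an edge carries a tail, an arrowhead or a circle, and $\ast$ stands for any of these. If $V\circ\!\!-\!\!\ast\, U$, we call $U$ a *circle neighbor* of $V$. Every vertex is its own ancestor and descendant.

A *collider path* has arrowheads on both sides of each interior vertex; a single edge qualifies. A *subsequence* of a path is a path obtained by omitting interior vertices. A collider path is *minimal* if no proper subsequence is a collider path. A path $\langle V_0,\dots,V_m\rangle$ is *possibly directed* if no edge $V_iV_{i+1}$ has an arrowhead at $V_i$. For a total order $\pi$ of $\mathbf V$, written $<$, let $\mathrm{pre}(V)$ be the set of vertices before $V$.

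### 2.2. Maximal ancestral graph and partial ancestral graph

As in [1], we assume no selection bias. The *latent projection* $\mathcal G$ of a DAG $\mathcal D$ has $A\to B$ if a directed path leads from $A$ to $B$ through latent vertices only. It has $A\leftrightarrow B$ if some latent vertex has such paths to both.

An *inducing path* is a collider path whose interior vertices are ancestors of its endpoints. In the MAG of $\mathcal D$, two vertices are adjacent exactly when $\mathcal G$ has an inducing path between them. The mark at $A$ on an edge $AB$ is a tail exactly when $A$ is an ancestor of $B$. Hence a bi-directed MAG edge comes from a bi-directed inducing path in $\mathcal G$. The MAGs are the mixed graphs that are *ancestral* (no directed or almost directed cycle) and have no inducing path between non-adjacent vertices [11].

A PAG $\mathcal P$ shows the marks shared by a Markov equivalence class of MAGs and has circles elsewhere. Its edges are $\to$, $\leftrightarrow$, $\circ\!\!\to$ and $\circ\!\!-\!\!\circ$. The MAGs of the class, and their DAGs, are *consistent with* $\mathcal P$. We use three known results.

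**Proposition 1** (Zhang [9, Lemma A.1, Theorem 2]).
(a) If $A\ast\!\!\to B\circ\!\!-\!\!\ast\, C$ in $\mathcal P$, then $A\ast\!\!\to C$ in $\mathcal P$. If moreover $A\to B$, this edge is not $A\leftrightarrow C$.
(b) Turning every $\circ\!\!\to$ into $\to$, and orienting the $\circ\!\!-\!\!\circ$ edges as a DAG without unshielded colliders, gives a MAG consistent with $\mathcal P$.

**Proposition 2** (Zhao et al. [10]). Two MAGs are Markov equivalent if and only if they have the same minimal collider paths. Consequently, every collider path in a MAG consistent with $\mathcal P$ has a subsequence that is a collider path in $\mathcal P$ (see [1, Lemma 10]).

It also follows that equivalent MAGs induce equivalent MAGs on every vertex subset.

A *linear model* on an acyclic mixed graph sets each variable to a linear combination of its parents plus an error. The errors are centered, nondegenerate Gaussian, and uncorrelated unless joined by $\leftrightarrow$. All Gaussian distributions below are centered and nondegenerate.

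**Proposition 3** (Richardson and Spirtes [11]; Richardson [12]). Let $\mathcal M$ be a MAG.
(a) The Gaussian distributions Markov to $\mathcal M$ are exactly those of the linear models on $\mathcal M$, and some are faithful to $\mathcal M$.
(b) Suppose $\mathbf B$ is closed under parents and $V\in\mathbf B$ has no child in $\mathbf B$. Then $V$ is m-separated from the rest of $\mathbf B$ by the vertices joined to it by collider paths in $\mathcal M[\mathbf B]$.

### 2.3. Causal effect estimation

An order $\pi$ defines the *sequential adjustment formula*, or g-formula [8],

$$g_\pi(\mathbf y\mid\mathbf x)=\int\prod_{V\notin\mathbf X}f\big(v\mid \mathrm{pre}(v)\big)\,\mathrm d\big(\mathbf v\setminus(\mathbf x\cup\mathbf y)\big).\tag{1}$$

We say that $g_\pi$ *holds in* $\mathcal D$ if it equals $f(\mathbf y\mid do(\mathbf x))$ for every positive density compatible with $\mathcal D$. For Gaussian $f$, let $m_\pi(\mathbf x)$ be the mean of $\mathbf Y$ under (1).

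**Definition 1** (Ignorable order). Given $\pi$, a *confounding path* in a mixed graph is a path $X\leftrightarrow A_1\leftrightarrow\cdots\leftrightarrow A_r\leftrightarrow V$, $r\ge0$, such that $X$ is its only treatment, $A_1,\dots,A_r<X<V$, and $V\le Y$ for some outcome $Y$. An order is *ignorable* for $\mathcal D$ if it is a topological order of the latent projection $\mathcal G$ and $\mathcal G$ has no confounding path. We call $\mathcal D$ *sequentially ignorable* if it has such an order.

The absence of confounding paths has an equivalent form:

> (S) No non-treatment $V$, up to the last outcome, is joined to a treatment by a bi-directed path inside $\mathrm{pre}(V)\cup\{V\}$.

A confounding path violates (S). Conversely, on a path violating (S), start from the treatment nearest to $V$ and walk toward $V$ until the first vertex later than that treatment. This gives a confounding path.

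Condition (S) is the graphical form of the assumption of no unmeasured confounding given the whole observed history [8,13]. It is stronger than the criterion of Pearl and Robins [14]. It covers the following cases.

**Proposition 4.** A DAG $\mathcal D$ is sequentially ignorable if one of the following holds.

(a) $\mathcal D$ has no latent variables.

(b) The treatments can be numbered, and observed sets chosen with $\mathbf H_i\cup\{X_i\}\subseteq\mathbf H_{i+1}$, so that each $\mathbf H_i$ contains no descendant of $X_i$ and blocks all back-door paths from $X_i$ to the rest of $\mathbf H_k\cup\mathbf X\cup\mathbf Y$.

(c) $\mathbf X=\{X\}$, $\mathbf Y=\{Y\}$, and either an observed adjustment set exists or $X$ is not an ancestor of $Y$.

For one treatment and one outcome, (1) is adjustment for $\mathrm{pre}(X)$ if $X<Y$, and is $f(y)$ otherwise. So in that case the effects of sequentially ignorable DAGs are exactly those sought in [1], together with the null effect when $X$ may be a non-ancestor of $Y$.

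## 3. Proposed method

In Sec. 3.1, we characterize the ignorable orders of all DAGs consistent with $\mathcal P$ using $\mathcal P$ alone. In Sec. 3.2, we group these orders by the effects they yield. Sec. 3.3 presents the algorithm and the main theorem, and Sec. 3.4 analyzes the complexity. The remaining proofs are in Sec. 3.5.

### 3.1. Ignorable orders in DAGs consistent with a PAG

**Definition 2** (Valid and admissible orders). An order $\pi$ is *valid* if every directed edge of $\mathcal P$ points forward and the earlier circle neighbors of each vertex are pairwise adjacent. The graph $\mathcal M_\pi$ is obtained from $\mathcal P$ by turning each circle into a tail at the earlier end of its edge, and into an arrowhead at the later end. A valid order is *admissible* if $\mathcal M_\pi$ has no confounding path.

**Theorem 1.** If $\pi$ is valid, then $\mathcal M_\pi$ is a MAG consistent with $\mathcal P$. An order is ignorable for some DAG consistent with $\mathcal P$ if and only if it is admissible.

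For example, suppose $\mathcal P$ contains $X\circ\!\!\to C\leftarrow\!\!\circ V$. An order with $C<X<V<Y$ turns this into $X\leftrightarrow C\leftrightarrow V$ and is not admissible. Thus admissibility imposes conditional constraints: placing $C$ before $X$ can force $V$ before $X$.

### 3.2. Admissible orders with the same effect

There can be $d!$ admissible orders. We describe groups of them by recording which vertices precede or follow each treatment.

**Definition 3** (State). Suppose each treatment $X$ has two disjoint sets $\mathbf I_X,\mathbf O_X\subseteq\mathbf V\setminus\mathbf X$. A non-treatment $W$ is *linked* to $X$ if $\mathcal P$ has a collider path from $X$ to $W$ with interior in $\mathbf I_X$. It is *open* for $X$ if it is linked and lies outside $\mathbf I_X\cup\mathbf O_X$.

A *state* is a family of such sets built from empty sets by repeatedly adding a vertex open for some $X$ to $\mathbf I_X$ or $\mathbf O_X$. A *solution* of a state is an admissible order with $\mathbf I_X<X<\mathbf O_X$ for all $X$.

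**Theorem 2.** Whether a state has a solution can be decided in time $O(d^3)$. If it does, one can be constructed in time $O(kd^4)$.

Next we choose where to branch. The idea of using a shortest possibly directed path is due to Guo and Perković [4], for graphs without latent variables. Here the branching vertex need not be adjacent to a treatment.

**Definition 4** (Pivot). For a treatment $X$, consider the possibly directed paths in $\mathcal P$ that lead from a vertex open for $X$ to an outcome and contain no vertex of $\mathbf X\cup\mathbf I_X$. Length zero is allowed. If $W$ starts a shortest such path, then $(X,W)$ is a *pivot*.

**Theorem 3.** Let $\pi$ and $\pi'$ be solutions of a state.

(a) If $(X,W)$ is a pivot, $W<X$ in $\pi$, and $X<W$ in $\pi'$, then $m_\pi\ne m_{\pi'}$ for some Gaussian distribution Markov to $\mathcal P$.

(b) If there is no pivot, then $m_\pi=m_{\pi'}$ for every Gaussian distribution Markov to $\mathcal P$.

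The next result carries part (b) beyond Gaussian distributions. Its proof applies the two conditions of the adjustment criterion [15] one treatment at a time, in the spirit of the sequential criterion of Jung et al. [16].

**Proposition 5.** Let $\mathcal D$ be a DAG and $\pi$ any order of $\mathbf V$. If $m_\pi(\mathbf x)=E[\mathbf Y\mid do(\mathbf x)]$ for all $\mathbf x$ in every linear model on $\mathcal D$, then $g_\pi$ holds in $\mathcal D$. The hypothesis is satisfied when $\pi$ is ignorable for $\mathcal D$.

### 3.3. The algorithm for set determination

**Algorithm 1: PAGjoint.**

```
Input: PAG P, treatments X, outcomes Y
Search(empty state)

Procedure Search(s):
  if s has no solution then return              // Theorem 2
  if s has a pivot (X, W) then
      Search(s with W added to I_X)
      Search(s with W added to O_X)
  else
      construct a solution π of s; output g_π   // Theorem 2
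```

**Theorem 4.** Given a PAG $\mathcal P$ and disjoint nonempty sets $\mathbf X,\mathbf Y$, let $g_{\pi_1},\dots,g_{\pi_N}$ be the output of Algorithm 1.

1. *(Completeness)* In every sequentially ignorable DAG consistent with $\mathcal P$, some $g_{\pi_j}$ holds.
2. *(Soundness)* Every $g_{\pi_j}$ holds in some sequentially ignorable DAG consistent with $\mathcal P$.
3. *(No repetition)* For almost every Gaussian distribution Markov to $\mathcal P$, the $N$ effects are pairwise different.
4. *(Delay)* The time before the first output, between outputs, and after the last output is $O(kd^4)$.

**Proof.** (1) Let $\pi$ be ignorable for $\mathcal D$. By Theorem 1, it solves the empty state. Each branching partitions the solutions, so $\pi$ solves a state without a pivot, at which some $\pi_j$ is constructed. The observed distribution of a linear model on $\mathcal D$ is Markov to $\mathcal P$. By Theorem 3(b) and Proposition 5, $m_{\pi_j}=m_\pi=E[\mathbf Y\mid do(\mathbf x)]$ in every such model. Proposition 5 then shows that $g_{\pi_j}$ holds in $\mathcal D$.

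(2) Each $\pi_j$ is admissible, so Theorem 1 and Proposition 5 apply.

(3) Two outputs descend from different branches at some pivot. Parametrize the Gaussian distributions by the linear models on one consistent MAG. The coefficients of $m_{\pi_i}-m_{\pi_j}$ are rational functions of the parameters, and one of them is not identically zero by Theorem 3(a). Its zero set has Lebesgue measure zero.

(4) See Sec. 3.4. □

### 3.4. Complexity analysis

The open vertices and a pivot are found by two graph searches per treatment, in time $O(kd^2)$. A call therefore costs $O(d^3)$, apart from constructing an output. The recursion depth is at most $kd$, and every call on a state with a solution leads to an output. So $O(kd)$ calls occur between outputs, and the delay is $O(kd^4)$.

The total time is $O((N+1)kd^4)$. For $k=1$ we have $N\le2^{d-1}$, so the worst case is $O(2^dd^4)$, compared with $O(5^dd^6)$ for PAGcauses.

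The output can be large. If $\mathcal P$ is complete and there is one outcome, every order is admissible. Put the outcome last and fix an order of the treatments. Different assignments of the other vertices to the $k+1$ gaps then reach different outputs, so $N\ge(k+1)^{d-k-1}$.

### 3.5. Proof

#### 3.5.1. Proof of Theorem 1

We begin with two facts about PAGs. The first is known [9], and we include its short proof.

**Lemma 1.** If $\mathcal P$ has a possibly directed path from $A$ to $B$, it has no edge $B\ast\!\!\to A$.

**Proof.** Take a shortest counterexample $\langle A=V_0,\dots,V_m=B\rangle$, so $m\ge2$. If its first edge has a circle at $V_0$, Proposition 1(a) gives $B\ast\!\!\to V_1$, a shorter counterexample. The path is not directed, since MAGs are ancestral. Hence it contains $V_{j-1}\to V_j\circ\!\!-\!\!\ast\, V_{j+1}$, and Proposition 1(a) lets us omit $V_j$, a contradiction. □

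**Lemma 2.** Suppose $Q\circ\!\!-\!\!\ast\, C$ in $\mathcal P$, and let $\langle Z,Z_1,\dots,Z_m,Q\rangle$, $m\ge1$, be a collider path in $\mathcal P$ avoiding $C$. If $Z_m$ is adjacent to $C$ and $\mathcal P$ has no edge $C\ast\!\!\to Z_j$, then $Z$ is adjacent to $C$.

**Proof.** Take a consistent MAG with $C\ast\!\!\to Q$. If it has $Z_m\leftrightarrow Q$, then $\langle Z,\dots,Z_m,Q,C\rangle$ is a collider path. Otherwise it has $Q\to Z_m$, so $C\ast\!\!\to Z_m$ by ancestrality, and $\langle Z,\dots,Z_m,C\rangle$ is a collider path. If $Z$ and $C$ were non-adjacent, Proposition 2 would give an edge of $\mathcal P$ from $C$ into $Q$ or into some $Z_j$. □

For a valid order $\pi$, every edge of $\mathcal M_\pi$ has an arrowhead at its later end. We also use the following observation:

> (A) If $Q\circ\!\!-\!\!\ast\, C$ in $\mathcal P$, $C<Q$, and $Z\ast\!\!\to Q$ in $\mathcal M_\pi$ with $Z\neq C$, then $Z$ is adjacent to $C$.

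This follows from Proposition 1(a) if the arrowhead at $Q$ is in $\mathcal P$, and from validity otherwise.

Let $\mathcal M_0$ be obtained from $\mathcal P$ by turning $\circ\!\!\to$ into $\to$ and orienting $\circ\!\!-\!\!\circ$ along $\pi$. If $A\circ\!\!-\!\!\circ V\circ\!\!-\!\!\circ B$ with $A,B<V$, then $A$ and $B$ are adjacent, and Proposition 1(a) forces $A\circ\!\!-\!\!\circ B$. So $\mathcal M_0$ is consistent with $\mathcal P$ by Proposition 1(b). It contains every directed edge of $\mathcal M_\pi$.

It follows that $\mathcal M_\pi$ is ancestral. It is acyclic. If it had $A\leftrightarrow B$ with $A$ an ancestor of $B$, the arrowhead at the earlier end $A$ would be in $\mathcal P$, and $\mathcal M_0$ would not be ancestral.

**Lemma 3.** Let $\pi$ be valid.

(a) Every minimal collider path of $\mathcal M_\pi$ is a collider path in $\mathcal P$.

(b) Every bi-directed path of $\mathcal M_\pi$ whose endpoints follow all its interior vertices has a bi-directed subsequence that is a collider path in $\mathcal P$.

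**Proof.** Let $p$ be the path in (a), or a shortest bi-directed subsequence in (b). Suppose some interior vertex has a circle in $\mathcal P$ on an edge of $p$, and let $Q$ be the earliest one. Let $C$ be its neighbor across that edge, taking the later neighbor if both qualify. Then $C<Q$.

Walk along $p$ from $Q$, away from $C$, to the first vertex $Z\ne Q$ that is an endpoint or is not a parent of $C$ in $\mathcal M_\pi$. We claim $Z\ast\!\!\to C$ in $\mathcal M_\pi$.

If $Z$ is next to $Q$, either Proposition 1(a) gives the claim, or $Z$ is a circle neighbor of $Q$. In the latter case $Z<C$, and (A) gives the claim. If $Z$ is not next to $Q$, the vertices between them are parents of $C$. They precede $Q$, so they are colliders in $\mathcal P$. By Lemma 2, $Z$ is adjacent to $C$, and ancestrality gives the arrowhead at $C$.

If $Z$ is interior, it is not a parent of $C$, so $Z\leftrightarrow C$. The same holds in (b) if $Z$ is an endpoint, since then $Z>Q>C$. Omitting the vertices between $Z$ and $C$ now contradicts the choice of $p$. □

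**Proof of Theorem 1.** By Lemma 3(a), an inducing path of $\mathcal M_\pi$ has a subsequence that is inducing in $\mathcal M_0$. Its endpoints are therefore adjacent, so $\mathcal M_\pi$ is a MAG. By Lemma 3(a) and Proposition 2, a minimal collider path of either graph is a collider path of the other. Hence their minimal collider paths coincide, and $\mathcal M_\pi$ is consistent with $\mathcal P$.

If $\pi$ is admissible, replace each bi-directed edge of $\mathcal M_\pi$ by a latent common parent. The resulting DAG is consistent with $\mathcal P$, and $\pi$ is ignorable for it.

Conversely, let $\pi$ be ignorable for a consistent DAG with MAG $\mathcal M$ and latent projection $\mathcal G$. It is topological for $\mathcal M$, and all unshielded colliders of $\mathcal M$ appear in $\mathcal P$, so $\pi$ is valid. A bi-directed edge of $\mathcal M_\pi$ has its earlier arrowhead in $\mathcal P$, so it is bi-directed in $\mathcal M$. It therefore comes from a bi-directed path of $\mathcal G$ through ancestors of its endpoints. A violation of (S) in $\mathcal M_\pi$ would thus give one in $\mathcal G$. □

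#### 3.5.2. Proof of Theorem 2

We use greedy deletion in the manner of Dor and Tarsi [17]. Given precedence constraints, call $V\in\mathbf B$ *removable from* $\mathbf B$ if its circle neighbors in $\mathbf B$ are pairwise adjacent, and no constraint or directed edge of $\mathcal P$ requires $V$ to precede another vertex of $\mathbf B$. The valid orders satisfying the constraints are exactly the reversed sequences of removals. Removability passes to subsets, so greedy deletion finds such an order whenever one exists.

*Step 1: restricting the vertex set.* Under the constraints $\mathbf I_X<X<\mathbf O_X$, delete removable non-outcomes for as long as possible. Let $\mathbf A$ be what remains. Every valid order of $\mathbf A$ satisfying the constraints ends with an outcome. It extends to such an order of $\mathbf V$ by appending the deleted vertices in reverse.

Restricting a solution to $\mathbf A$ and extending it in this way gives a solution, because a confounding path of the new order lies in $\mathbf A$ and is one of the old order. So it suffices to order $\mathbf A$.

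*Step 2: forced predecessors.* For $X\in\mathbf X\cap\mathbf A$ we have $\mathbf I_X\subseteq\mathbf A$. Let $\mathbf F_X$ be the least set containing $\mathbf I_X$ and closed under the following rule:

> (F) Add $W\in\mathbf A\setminus\mathbf X$ if $\mathcal P$ has $W\ast\!\!\to X$, or a collider path from $X$ to $W$ whose interior is nonempty and consists of non-treatments already in the set.

Every solution on $\mathbf A$ has $\mathbf F_X<X$. Otherwise, the first added vertex that follows $X$ would end a confounding path. So the following condition is necessary:

> (R) $\mathbf A$ has a valid order with $\mathbf F_X<X<\mathbf O_X\cap\mathbf A$ for all $X\in\mathbf X\cap\mathbf A$.

*Step 3: (R) is sufficient.* Let $\pi$ satisfy (R), and suppose $\mathcal M_\pi$ has a confounding path from $X$ to $V$. Take a shortest one. By Lemma 3(b), it is a collider path in $\mathcal P$. Since $V\notin\mathbf F_X$, it has the form $\langle X,C,C',\dots,V\rangle$, possibly with $C'=V$, and $C\notin\mathbf F_X$. Hence $X\circ\!\!\to C$ in $\mathcal P$. Define

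$$\mathbf Q=\{U: U\circ\!\!\to C\text{ in }\mathcal P,\ C<U\le X\}.$$

**Fact 1.** If $Z\to U$ in $\mathcal M_\pi$, $U\in\mathbf Q$ and $Z\ge C$, then $Z\in\mathbf Q$.

We have $Z\ne C$, because $C\leftrightarrow U$ in $\mathcal M_\pi$. By (A), $Z$ is adjacent to $C$. The mark at $Z$ on this edge of $\mathcal P$ is not a tail, as $Z>C$. It is not an arrowhead, by Lemma 1 applied to $\langle Z,U,C\rangle$. Finally, $Z\circ\!\!-\!\!\circ C$ would give $U\ast\!\!\to Z$ by Proposition 1(a). So $Z\circ\!\!\to C$.

**Fact 2.** If $X'\in\mathbf Q$ is a treatment and $W\in\mathbf F_{X'}$, then $W\to C$ or $W\circ\!\!\to C$ in $\mathcal P$.

First, $V\notin\mathbf F_{X'}$, since $X'\le X<V$. Applying (F) along $\langle X',C,C',\dots,V\rangle$ shows that $C\notin\mathbf F_{X'}$.

We use induction on the order in which vertices enter $\mathbf I_{X'}$ and then $\mathbf F_{X'}$. The vertex $W$ ends a collider path $\langle X',\dots,Z,W\rangle$ of $\mathcal P$ whose interior entered earlier, where possibly $Z=X'$. It is adjacent to $C$, by (A) if $Z=X'$ and by Lemma 2 otherwise. Two kinds of edge remain to be excluded.

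- Suppose $C\ast\!\!\to W$. Lemma 1 applied to $\langle W,Z,C\rangle$ gives $Z\ast\!\!\to W$. Then $\langle X',\dots,W,C\rangle$ is a collider path, so $C\in\mathbf F_{X'}$, a contradiction.
- Suppose $W\circ\!\!-\!\!\circ C$. Proposition 1(a) gives $X'\ast\!\!\to W\leftarrow\!\!\ast\, C'$, so $C'\in\mathbf F_{X'}$. Thus $C'\ne V$, and hence $C\ast\!\!\to C'$. Lemma 1 applied to $\langle C',W,C\rangle$ gives $W\ast\!\!\to C'$. Then $\langle X',W,C',C\rangle$ is a collider path, and again $C\in\mathbf F_{X'}$.

This proves Fact 2.

Now move $\mathbf Q$ to immediately before $C$, keeping its internal order. The reversed pairs are the $(Z,U)$ with $Z\notin\mathbf Q$, $U\in\mathbf Q$ and $C\le Z<U$. If such a pair is adjacent, Fact 1 shows that $\mathcal P$ has an arrowhead at $Z$. So no vertex gains an earlier circle neighbor, and no directed edge of $\mathcal M_\pi$ is reversed. The new order is valid.

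Fact 2 shows that the constraints $\mathbf F_{X'}<X'$ survive. For any treatment $X'\in\mathbf A$, a vertex $W\in\mathbf O_{X'}\cap\mathbf A$ is linked to $X'$ but lies outside $\mathbf F_{X'}$. Hence $X'\to W$ in $\mathcal M_\pi$, and $X'<W$ survives too.

The new order thus satisfies (R), and its MAG has gained the directed edge $X\to C$ without losing any. After fewer than $d^2$ moves, no confounding path remains.

*Running time.* Greedy deletion takes $O(d^3)$ time if each vertex keeps counts of its obstructions. Each $\mathbf F_X$ is found by a graph search in $O(d^2)$ time. Each move takes $O(kd^2)$ time, including the search for a shortest confounding path. □

#### 3.5.3. Proof of Theorem 3

**Lemma 4.** Consider a linear model on an acyclic mixed graph, with mean $\mu$ under $do(\mathbf x)$. Let $V\notin\mathbf B\cup\mathbf X$, where $\mathbf B$ and $\mathbf B\cup\{V\}$ are closed under parents. If no bi-directed path inside $\mathbf B\cup\{V\}$ joins $V$ to a treatment, then $\mu_V=E[V\mid\mathbf B=\mu_{\mathbf B}]$. In particular, $m_\pi=\mu_{\mathbf Y}$ for every topological order $\pi$ satisfying (S).

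**Proof.** The variables in $\mathbf B$ and their errors determine each other. The conditional mean of the error of $V$ is a linear combination of the errors in its bi-directed component within $\mathbf B\cup\{V\}$. These belong to non-treatments, so they vanish at $\mu$. The last claim follows by induction along $\pi$. □

**Proof of Theorem 3(a).** Let $p=\langle W=U_0,\dots,U_m=Y\rangle$ be the path of Definition 4. By its minimality and Lemma 1, it has no chord. Also, no $U_i$ with $i\ge1$ is open for $X$. This has two consequences.

(i) In a valid order, no interior vertex of $p$ follows both of its neighbors, as this would create an unshielded collider absent from $\mathcal P$. So $W<U_1$ implies that $p$ is increasing.

(ii) If $U_i$ is linked to $X$ and $i\ge1$, then $U_i\in\mathbf O_X$.

Let $q$ be a shortest collider path linking $W$ to $X$, with interior $\mathbf C\subseteq\mathbf I_X$. Let $\mathbf S$ consist of the vertices of $p$ and $q$. Take a Gaussian distribution faithful to $\mathcal M_\pi[\mathbf S]$, and add the other variables as independent noise. It is Markov to $\mathcal P$, and its margin on $\mathbf S$ is Markov to $\mathcal M_{\pi'}[\mathbf S]$.

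Let $\mathbf H$ and $\mathbf H'$ be the predecessors of $X$ within $\mathbf S$ under $\pi$ and $\pi'$. We claim

$$E[X\mid\mathbf H']=E[X\mid\mathbf C],\qquad E[X\mid\mathbf H]=E[X\mid\mathbf C,W].\tag{2}$$

By Proposition 3(b), it suffices to show that no collider path from $X$ within these predecessors reaches any $U_i$ with $i\ge1$.

For $\pi'$, we have $W\notin\mathbf H'$. The first $U_i$ on such a path would be linked by Proposition 2, contradicting (ii).

For $\pi$, assume $m\ge1$. If $U_1$ is linked, then $W<X<U_1$, so $U_1,\dots,U_m$ all follow $X$ by (i).

Suppose instead that $U_1$ is not linked. We first show $\mathbf C=\emptyset$. Otherwise $q$ is bi-directed in $\mathcal M_{\pi'}$, so admissibility puts $W$ after every outcome in $\pi'$. By (i), $U_1<W$ in $\pi'$. Then $q$ extended by $U_1$ is a collider path of $\mathcal M_{\pi'}$. The subsequence given by Proposition 2 omits $W$, because $p$ is possibly directed. So $U_1$ is linked, a contradiction.

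With $\mathbf C=\emptyset$, (ii) shows that $W$ is the only neighbor of $X$ in $\mathbf H$. The triple $\langle X,W,U_1\rangle$ is unshielded and is not a collider in $\mathcal P$, hence not in $\mathcal M_\pi$. This proves (2).

Write $\beta_{AB\cdot\mathbf Z}$ for the coefficient of $B$ in the regression of $A$ on $B$ and $\mathbf Z$. It depends on $\mathbf Z$ only through $B-E[B\mid\mathbf Z]$. By (2), the coefficient of $x$ in the mean of $Y$ is $\beta_{YX\cdot\mathbf C}$ under $g_{\pi'}$ and $\beta_{YX\cdot\mathbf CW}$ under $g_\pi$. Their difference is $\beta_{YW\cdot\mathbf CX}\,\beta_{WX\cdot\mathbf C}$.

The second factor is nonzero because $q$ is m-connecting given $\mathbf C$. The first is $1$ if $W=Y$. Otherwise it is nonzero because $p$ is m-connecting given $\mathbf C\cup\{X\}$. □

**Proof of Theorem 3(b).** We change one edge at a time, as in transformational characterizations of Markov equivalence [18].

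Fix a Gaussian distribution Markov to $\mathcal P$. For each valid order $\rho$, it arises from a linear model on $\mathcal M_\rho$. In an ancestral graph, the error of a vertex is independent of its proper ancestors. So the mean $\mu$ under $do(\mathbf x)$ solves

$$\mu_{\mathbf X}=\mathbf x,\qquad \mu_V=E\big[V\mid\mathrm{Pa}(V)=\mu_{\mathrm{Pa}(V)}\big]\quad(V\notin\mathbf X).\tag{3}$$

Let $\mathbf R$ be the set of vertices with a directed path to $\mathbf Y$ in $\mathcal M_\rho$ that avoids $\mathbf X$. The equations of $\mathbf R$ determine $\mu_{\mathbf Y}$. By Lemma 4, it suffices to show that $\mu_{\mathbf Y}$ is the same for $\pi$ and $\pi'$.

Transform $\pi$ into $\pi'$ by adjacent swaps. First move the last vertex of $\pi'$ rightward into its place, then the second last, and so on. Only pairs on which $\pi$ and $\pi'$ disagree are swapped. At every stage, the predecessors of each vertex form a subset of its predecessors in $\pi$ or of those in $\pi'$. So every intermediate order is valid and satisfies $\mathbf I_X<X<\mathbf O_X$, although it need not be admissible.

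Consider a swap that changes the graph. Name the two orders $\rho,\rho'$ and the two vertices $U,C$ so that $U\circ\!\!-\!\!\ast\, C$ in $\mathcal P$ and $U$ immediately precedes $C$ in $\rho$. If the edge is $\circ\!\!-\!\!\circ$ and has a treatment as an endpoint, choose the names so that $U$ is a treatment. The parents of $C$ change, and those of $U$ change only if $U\circ\!\!-\!\!\circ C$.

*Case 1: $C$ is a treatment.* No equation in (3) changes.

*Case 2: only $U$ is a treatment.* The two solutions disagree on this adjacent pair, so $C$ is open for $U$. A directed path from $C$ in $\mathcal M_\rho$ lies after $U$ and thus avoids $\mathbf I_U$. As there is no pivot, $C\notin\mathbf R$. So $\mu_{\mathbf Y}$ is unchanged.

*Case 3: neither is a treatment, and $U\circ\!\!-\!\!\circ C$.* By (A) and ancestrality, applied in both orders, $U$ and $C$ have the same set $\mathbf B$ of other parents. Both versions of their two equations say that $(\mu_U,\mu_C)=E[(U,C)\mid\mathbf B=\mu_{\mathbf B}]$.

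*Case 4: neither is a treatment, and $U\circ\!\!\to C$.* The edge $U\to C$ becomes $U\leftrightarrow C$. We may assume $C\in\mathbf R$. Let $\mathbf Z$ be the set of proper ancestors of $C$ in $\mathcal M_\rho$. The vertex $U$ has no child in $\mathbf Z$.

We claim that no bi-directed path in $\mathcal M_\rho[\mathbf Z]$ joins $U$ to a treatment. Suppose $X\leftrightarrow A_1\leftrightarrow\cdots\leftrightarrow A_r=U$ is one, with all $A_j\notin\mathbf X$. In $\mathcal M_{\rho'}$, each $\langle A_j,\dots,A_r,C\rangle$ is a collider path. But $\mathcal P$ has no edge from $C$ into $\mathbf Z$. So by Proposition 2, each $A_j$ is adjacent to $C$, and hence is a parent of $C$ in $\mathcal M_\rho$.

Since $X<C$ and $U$ immediately precedes $C$ in $\rho$, we have $U\notin\mathbf I_X$. Let $A_j$ be the first vertex of $A_1,\dots,A_r$ outside $\mathbf I_X$. It is linked to $X$ by Proposition 2. It has a directed path through $C$ to an outcome that avoids $\mathbf X\cup\mathbf I_X$. As there is no pivot, $A_j\in\mathbf O_X$.

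Apply Lemma 3(b) in $\rho$ to $\langle X,A_1,\dots,A_j\rangle$. The resulting subsequence is also bi-directed in $\mathcal M_\pi$ and $\mathcal M_{\pi'}$, since all three orders have $\mathbf I_X<X<A_j$. By admissibility, $A_j$ follows every outcome in both $\pi$ and $\pi'$, and hence in $\rho$. This contradicts its directed path to an outcome, and proves the claim.

Lemma 4 now gives $\mu_U=E[U\mid\mathbf Z\setminus\{U\}]$ evaluated at $\mu$. In the model on $\mathcal M_\rho$, the error of $C$ is independent of $\mathbf Z$. In the model on $\mathcal M_{\rho'}$, it is independent of $\mathbf Z\setminus\{U\}$. So the old and new right-hand sides of (3) for $C$ are $E[C\mid\mathbf Z]$ and $E[C\mid\mathbf Z\setminus\{U\}]$. By linearity and the tower property, they agree at $\mu$. Hence $\mu$ also solves the new system. □

#### 3.5.4. Proof of Proposition 5

A linear model on $\mathcal D$ induces one on its latent projection with the same interventional means. So the last sentence follows from Lemma 4.

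For the first, let $X_1<\dots<X_k$, $\mathbf B_i=\mathrm{pre}(X_i)$ and $\mathbf B_{k+1}=\mathbf V$. Let $\varphi$ be a function of $\mathbf Y$ that is bounded, or linear when $f$ is Gaussian. Put $\varphi_{k+1}=\varphi$ and $\varphi_i=E_f[\varphi_{i+1}\mid\mathbf B_i,X_i=x_i]$. The mean of $\varphi$ under $g_\pi$ is $E_f\varphi_1$.

Let $\mathbf R$ be the set of vertices of $\mathcal D$, latent or not, with a directed path to $\mathbf Y$ that avoids $\mathbf X$. Let $\mathcal D_i$ be $\mathcal D$ without the edges from $X_i,\dots,X_k$ into $\mathbf R$. Let $f_i$ be obtained from $f$ by substituting the constants $x_i,\dots,x_k$ in the factors of $\mathbf R$. Then $f_i$ is compatible with $\mathcal D_i$, and $f_1(\mathbf y)=f(\mathbf y\mid do(\mathbf x))$.

It suffices to prove, for all $f$ and $\varphi$, that

$$f_i\text{ and }f\text{ agree on }\mathbf B_i,\qquad\varphi_i=E_{f_i}[\varphi\mid\mathbf B_i].\tag{4}$$

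This is trivial for $i=k+1$. Assume it for $i+1$. Then $\varphi_i=E_{f_{i+1}}[\varphi\mid\mathbf B_i,X_i=x_i]$.

In a linear model, the remaining conditional expectations do not affect the coefficient of $x_i$. So the hypothesis has the following consequence. In every linear model on $\mathcal D_{i+1}$ and for every outcome $Y$, the coefficient $\beta_{YX_i\cdot\mathbf B_i}$ equals the total weight of the directed paths from $X_i$ to $Y$ that avoid the other treatments. We draw two conclusions.

First, $\mathbf B_i$ d-separates $X_i$ from $\mathbf Y\setminus\mathbf B_i$ in $\mathcal D_i$. Indeed, these coefficients vanish in every linear model on $\mathcal D_i$, including the faithful ones.

Second, no child of $X_i$ in $\mathbf R$ has a descendant in $\mathbf B_i$ in $\mathcal D_{i+1}$. Suppose one does. Take a directed path from $X_i$ through this child and within $\mathbf R$ to an outcome $Y$. Add a shortest directed branch from one of its vertices other than $X_i$ to some $B\in\mathbf B_i$. Give these edges weight $1$ and all others weight $0$, so that the total path weight is $1$.

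If the branch has length zero, then $\beta_{YX_i\cdot\mathbf B_i}=0$. Otherwise $Y=X_i+e+e'$ and $B=X_i+e+e''$, with independent summands and $\operatorname{Var}e>0$. Then $\beta_{YX_i\cdot\mathbf B_i}=\operatorname{Var}e''/(\operatorname{Var}e+\operatorname{Var}e'')<1$. Both cases are contradictions.

By the second conclusion, $f_i$ and $f_{i+1}$ agree on $\mathbf B_i$. They also coincide wherever $X_i=x_i$, so $\varphi_i=E_{f_i}[\varphi\mid\mathbf B_i,X_i=x_i]$. The first conclusion removes $X_i$ from the conditioning, which proves (4). □

#### 3.5.5. Proof of Proposition 4

Part (a) is immediate.

For (b), let $\mathbf L=\mathbf H_k\cup\mathbf X\cup\mathbf Y$. Define the level of a vertex as the largest $i$ for which it descends from $X_i$, or $0$ if there is none. Order the observed ancestors of $\mathbf L$ by level, and topologically within each level. Append the other vertices topologically. This order is topological, and $X_i$ comes first in level $i$.

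Suppose a confounding path leads from $X_i$ to $V$. Then $V$ is a proper descendant of some $X_j$ with $j\ge i$, so it has no descendant in $\mathbf H_i\cup\{X_i\}$. Hence it has a directed path to $\mathbf L'=\mathbf L\setminus(\mathbf H_i\cup\{X_i\})$.

Each interior vertex that is not an ancestor of $\mathbf H_i$ has a directed path either to $X_i$ or, avoiding $X_i$, to $\mathbf L'$. Take the last vertex of the first kind, or $X_i$ if there is none. Take the next vertex of the second kind, or $V$ if there is none. Their directed paths and the segment between them form a back-door walk from $X_i$ to $\mathbf L'$ that is connecting given $\mathbf H_i$. This contradicts the assumption.

For (c), if $X$ is not an ancestor of $Y$, put the ancestors of $Y$ first. Otherwise, an adjustment set avoids the causal paths and separates $X$ from $Y$ once the first edges of those paths are deleted [15]. Its intersection with the ancestors of $Y$ still separates them [19], and contains no descendant of $X$. So (b) applies. □

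## 4. Background knowledge and limits of set determination

### 4.1. Utilizing temporal knowledge

In longitudinal studies, the order of the treatments and the timing of some other variables are known. Using background knowledge in set determination is raised as a future direction in [1].

**Corollary 1.** Suppose we are given precedence constraints on $\mathbf V$ that totally order the treatments. Theorem 4 remains true, with polynomial delay, when only ignorable orders satisfying these constraints are allowed. For one treatment, the constraints can be arbitrary.

### 4.2. Hardness of other extensions

Theorem 4 of [1] suggests two further extensions. One keeps ordinary adjustment and allows more treatments. The other keeps one treatment and allows any identification formula. Both are intractable.

**Theorem 5.** For a PAG $\mathcal P$ and one outcome, the following problems are NP-hard.

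(a) With two treatments, distinguish the case that some DAG consistent with $\mathcal P$ has an observed adjustment set from the case that the effect is identifiable in no such DAG.

(b) With one treatment, decide whether the effect is identifiable in some DAG consistent with $\mathcal P$.

A listing algorithm that is polynomial in its input and output sizes decides in polynomial time whether its output is empty. So unless P = NP, neither extension has such an algorithm. By (a), neither does any notion lying between ordinary adjustment and identifiability. Sequential ignorability is not such a notion, because for several treatments it is incomparable with ordinary adjustment.

### 4.3. Proof

#### 4.3.1. Proof of Corollary 1

Theorem 3 applies to any two solutions, so only Theorem 2 needs replacing. Add the given constraints to those of the state, and check greedily that some valid order satisfies them. Compute $\mathbf A$ as in Sec. 3.5.2, and let its treatments be $X_1<\dots<X_r$.

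Define the *hull* of $\mathbf S\subseteq\mathbf A$ as what remains of $\mathbf A$ after deleting removable vertices outside $\mathbf S$ for as long as possible. In a valid order satisfying the constraints, the last vertex of the hull is removable from it and so lies in $\mathbf S$.

Put $\mathbf A_0=\emptyset$. Obtain $\mathbf A_i$ from $\mathbf A_{i-1}\cup\{X_i\}$ by alternately taking the hull and applying (F) for $X_i$, until nothing changes. In every solution on $\mathbf A$, the vertex $X_i$ is the last of $\mathbf A_i$. So it must be removable from $\mathbf A_i$.

Conversely, suppose this holds for all $i$. Then $X_i\notin\mathbf A_{i-1}$. As removability passes to subsets, we can delete vertices so as to pass through $\mathbf A_r$, $\mathbf A_r\setminus\{X_r\}$, $\mathbf A_{r-1}$, and so on down to $\emptyset$. The resulting order has no confounding path, by Lemma 3(b) and closure under (F). All steps take polynomial time. □

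#### 4.3.2. Proof of Theorem 5

We use the hedge criterion [20,21]. The effect is unidentifiable if and only if the latent projection has sets $\mathbf F'\subset\mathbf F$ such that:

- each set is connected by its bi-directed edges;
- $\mathbf F$ contains a treatment and $\mathbf F'$ does not;
- every vertex of $\mathbf F$ has a directed path to $\mathbf F'$ inside $\mathbf F$;
- every vertex of $\mathbf F'$ has a directed path to the outcome that avoids the treatments.

We reduce from set splitting [22], which was also used in [7] for a different problem. Given nonempty sets $S_1,\dots,S_m$ with union $\{1,\dots,n\}$, it asks for a partition $J_1,J_2$ of the elements such that each $S_j$ meets both parts.

*Construction.* For all $i$, $j$ and $a\in\{1,2\}$, the *backbone* has the edges

$$U\to T_j,\qquad T_j\to C_i\ \ (i\in S_j),\qquad C_i\to E_a\to X\to Z_a\to Y.$$

It also has the following edges.

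- For (a), with treatments $X'$ and $X$: $X'\leftrightarrow U\leftrightarrow W$, $A_1\to X'\to W\to T_j$, and $A_2\to U$.
- For (b), with treatment $X$: $X\leftrightarrow B_1\leftrightarrow U\leftrightarrow B_2\leftrightarrow W$, $X\to W\to Y$, and $B_1\to Y\leftarrow B_2$.

Let $\mathbf K$ be the vertex set of the bi-directed path. Let $\mathcal M$ be the backbone together with all edges $T_j\to Z_a$, $C_i\to Z_a$ and $E_a\to Z_a$.

The graph $\mathcal M$ is ancestral. An inducing path between non-adjacent vertices would therefore have a bi-directed edge in its interior, and endpoints in $\mathbf K$ or among its parents. Its interior would contain $U$ in (a), and $B_1$ or $B_2$ in (b). None of these is a proper ancestor of such an endpoint. So $\mathcal M$ is a MAG.

Let $\mathcal P$ be its PAG. Unshielded colliders fix the arrowheads of the bi-directed edges, except the one at $W$ in (a). Unshielded non-colliders then successively fix all directed backbone edges not leaving $A_1$ or $A_2$. Ancestrality fixes the arrowhead at $W$ and the added edges. So $\mathcal P$ is $\mathcal M$, with circles at $A_1$ and $A_2$ in (a).

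*A splitting gives identification.* Let $\mathcal G$ be the backbone together with $E_a\leftrightarrow Z_a$ and $C_i\leftrightarrow Z_a$ for $i\in J_a$. It has the same ancestral relations as $\mathcal M$.

An inducing path of $\mathcal G$ with an interior vertex uses a bi-directed edge. If that edge lies in $\mathbf K$, the path is also inducing in $\mathcal M$. Otherwise the edge lies in the star around some $Z_a$, and both endpoints are ancestors of $Z_a$. Then $Z_a$ is not interior, so the path is $C_i\to E_a\leftrightarrow Z_a$ or $T_j\to C_i\leftrightarrow Z_a$. Because the partition splits every set, these paths join $Z_a$ to every $C_i$ and every $T_j$. Hence the DAG that replaces each bi-directed edge of $\mathcal G$ by a latent parent has MAG $\mathcal M$.

In (a), the set of all $T_j$, $C_i$ and $E_a$ satisfies the adjustment criterion [15]. The proper causal paths are $X\to Z_a\to Y$, so the set contains no forbidden vertex. Every proper non-causal path ends with $Q\leftrightarrow Z_a\to Y$. Either $Q$ or the vertex before it is a non-collider in the set.

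In (b), a hedge would contain $X$ and its child $W$, so $\mathbf F=\mathbf K$. As $U$ has no child in $\mathbf K$, it would lie in $\mathbf F'$. But every directed path from $U$ to $Y$ passes through $X$. So the effect is identifiable.

*Identification gives a splitting.* Let $\mathcal G$ now be the latent projection of any consistent DAG in which the effect is identifiable. Its edges join vertices adjacent in $\mathcal M$. It contains each directed backbone edge not leaving $A_1$ or $A_2$, since that edge is the only directed path between its ends in the MAG.

It also contains the bi-directed edges of $\mathbf K$, each of which must come from a bi-directed inducing path.

- In (a), $A_1$ and $A_2$ have one neighbor each and cannot be interior. This gives $X'\leftrightarrow U$. The only alternative to $U\leftrightarrow W$ is $U\leftrightarrow X'\leftrightarrow W$, which would make $A_1$ adjacent to $W$.
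- In (b), $B_1$, $U$ and $B_2$ have no proper ancestors, which gives $B_1\leftrightarrow U\leftrightarrow B_2$. There is no edge $U\leftrightarrow T_j$, as it would make $B_1$ adjacent to $T_j$. So the inducing paths from $B_1$ to $X$ and from $B_2$ to $W$ cannot pass through $U$, and are single edges.

If $\mathcal G$ had an edge $T_j\to Z_a$, then $\mathbf K$ and $\mathbf K\setminus\mathbf X$ would form a hedge. So it has none.

Consider an inducing path from $T_j$ to $Z_a$. It is not into $T_j$, for together with $U\to T_j$ it would give an inducing path from $U$ to $Z_a$. Its interior vertices are ancestors of $Z_a$, so it is into $Z_a$. It therefore has the form $T_j\to C_i\leftrightarrow\cdots\leftrightarrow Z_a$ with $i\in S_j$.

Let $J_a$ consist of the $i$ for which $C_i$ is joined to $Z_a$ by a bi-directed path through ancestors of $Z_a$. We have shown that each $S_j$ meets both $J_1$ and $J_2$. These sets are disjoint, since otherwise an inducing path would join the non-adjacent vertices $Z_1$ and $Z_2$. Assigning the remaining elements arbitrarily gives a splitting. □

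## 5. Conclusion

We extended set determination with latent variables from one treatment and one outcome to arbitrary sets of both. The possible joint effects under sequential ignorability can be listed without repetition and with polynomial delay, whereas the corresponding problems for ordinary adjustment and for general identifiability are NP-hard.

Our results are theoretical and assume that the PAG is correct. Two questions remain. One is which larger classes of identification formulas, such as front-door formulas, can be listed efficiently. The other is how errors in a learned PAG affect the list.
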